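# On the Ex-Post Fairness of Sum-of-Variances Minimization with Small Goods: A $\sqrt n$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lotteries over allocations of indivisible goods to $n$ agents with additive valuations. A natural rule selects, among the ex-ante proportional lotteries, one that minimizes the sum of the variances of the agents' values. Babaioff and Grofman showed that with non-identical valuations this rule may leave an agent with nothing. In their example, however, a single good is worth more than a proportional share. We ask how small the goods must be for the rule to become fair ex-post, and we determine the answer up to a constant factor.

Let $\alpha$ be the largest value of any agent for a single good. In every allocation in the support of every minimizer, the root-mean-square shortfall of the agents from their proportional shares is at most $\alpha$. Hence no shortfall exceeds $\sqrt n\,\alpha$. For normalized valuations, every agent thus receives a $1-\varepsilon$ fraction of her proportional share whenever each good is worth at most an $\varepsilon/\sqrt n$ fraction of it.

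Our main result is that the factor $\sqrt n$ is necessary. For every large $n$ and every $\rho>0$, we construct normalized valuations in which each good is worth $O(1/\sqrt n)$ of the proportional share, and yet every minimizer, with positive probability, gives some agent less than a $\rho$ fraction of her maximin share. Finally, replacing variances by $p$-th absolute central moments changes the worst-case shortfall to $\Theta(n^{1/p})\,\alpha$ for every fixed $p\ge2$, and to at most $10\alpha$ for $p\ge\max\{2,\log_2 n\}$.

## 1 Introduction

When indivisible goods are divided among $n$ agents, it may be impossible to give each of them her proportional share (PS), which is $1/n$ of her value for all the goods. A lottery can always do so in expectation. The Best-of-Both-Worlds (BoBW) literature asks for more: each realized allocation should also be approximately fair, for instance by giving every agent a good fraction of her maximin share (MMS).

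Babaioff and Grofman [4] examined whether this can be achieved simply by minimizing risk. Their rule minimizes the sum-of-variances (SoV) of the agents' values over all ex-ante proportional distributions. For identical valuations, they proved that the outcome is envy-free up to any positive-valued good (EFX). For non-identical valuations, they gave an instance with two agents and two goods in which the rule sometimes hands both goods to one agent.

An agent who ends up with nothing in that instance is only one good away from her proportional share. Suppose instead that Alice, Bob and their colleagues divide a library, and that each share amounts to a thousand books. Missing one book hardly matters, but missing all of them does. Small variance does not exclude the second outcome, because a large loss adds little variance if it is rare enough. This leads to the question of this paper:

> *How far below her proportional share can sum-of-variances minimization leave an agent, measured in goods? How small must the goods be for the rule to be fair ex-post?*

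### 1.1 Small Goods and Our Contributions

Let $\alpha$ be the largest value of any agent for one good. The *shortfall* of an agent in an allocation is the amount by which she misses her proportional share. Valuations are *normalized* if all agents have the same value for the set of all goods.

For identical valuations, the EFX guarantee of [4] bounds every shortfall by $\alpha$. For non-identical valuations, to our knowledge, no guarantee was known for the rule unless a proportional allocation exists. We first show that the bound $\alpha$ continues to hold on average over the agents, in every realization.

**Theorem 1.1 (Fairness for Small Goods).** *Consider $n$ agents with additive valuations, and any allocation in the support of any ex-ante proportional SoV-minimizing distribution. The squares of the shortfalls sum to at most $n\alpha^2$. In particular, each shortfall is at most $\sqrt n\,\alpha$. If the valuations are normalized and $\alpha\le\varepsilon\cdot\mathrm{PS}/\sqrt n$, then every agent receives at least $(1-\varepsilon)\mathrm{PS}$.*

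The bound does not depend on the number of goods. Its proof is a short exchange argument, which shows that the value-vectors in the support form a set of Euclidean diameter at most $\sqrt n\,\alpha$.

One might suspect that the factor $\sqrt n$ is an artifact of bounding one coordinate by a Euclidean norm. Indeed, there is always an ex-ante proportional distribution in which no shortfall exceeds $\alpha$ [2, 7]. Our main result shows that the factor is real, and that at this scale the rule guarantees no positive fraction of the MMS.

**Theorem 1.2 (Failure at the $\sqrt n$ Threshold).** *There is a constant $\kappa$ such that, for every sufficiently large $n$ and every $\rho>0$, there are normalized additive valuations for $n$ agents with $\alpha\le\kappa\cdot\mathrm{PS}/\sqrt n$ and with the following property. Every ex-ante proportional SoV-minimizing distribution has in its support an allocation that gives some agent less than a $\rho$ fraction of her MMS.*

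Thus the worst-case shortfall of the rule is $\Theta(\sqrt n)\,\alpha$, however ties are broken. On the instances of Theorem 1.2, standard rounding gives every agent a $1-O(1/\sqrt n)$ fraction of her proportional share ex-post.

In the construction, $\Theta(n)$ agents are slightly below their shares in a base allocation. Each can gain a little through a trade that takes goods from her neighbors in an expander graph, together with one good from a designated victim. By expansion, the trades are cheapest in variance when all of them happen at once, and then the victim loses her whole bundle. The main difficulty comes from normalization. The victim must also value many goods held by others, and the minimizer could use those goods to compensate her. We prevent this with a second gadget, which makes those goods indispensable for reducing variance elsewhere.

Finally, we show that the exponent $1/2$ comes from the order of the moment being minimized.

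**Theorem 1.3 (Higher Moments).** *For $n$ agents with additive valuations and $p\ge2$, consider minimizing the sum of the $p$-th absolute central moments of the agents' values, subject to ex-ante proportionality. Every shortfall in the support of every minimizer is at most $5n^{1/p}\alpha$, and hence at most $10\alpha$ if also $p\ge\log_2 n$. For each fixed $p$, the order $n^{1/p}$ is tight as $n\to\infty$, even for normalized valuations and under any tie-breaking.*

### 1.2 Additional Related Work

**Best-of-Both-Worlds.** Aziz, Freeman, Shah and Vaish [1] combine ex-ante envy-freeness with ex-post envy-freeness up to one good. Babaioff, Ezra and Feige [2] combine ex-ante proportionality with half of the MMS and with proportionality up to one good. Babaioff and Frosh [3] obtain stronger guarantees for two and three agents. These works design lotteries with the ex-post guarantee in mind, whereas we determine what the rule of [4] achieves without being given such a target.

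**Fairness from a global objective.** Caragiannis et al. [8] show that maximizing Nash social welfare guarantees a $\Theta(1/\sqrt n)$ fraction of the MMS. The square root plays a different role in our results: it measures the size of the goods at which the guarantee moves from almost the full share to nothing.

**Techniques.** Improving a distribution by recombining two points of its support is standard in optimal transport, and it underlies the rearrangement algorithm of Puccetti and Rüschendorf [11]. Our recombination uses Euler partitions, as in Gabow [9], with goods grouped in order of value, as in Shmoys and Tardos [12]. The use of expanders to force many local choices to agree goes back to Papadimitriou and Yannakakis [10].

### 1.3 Paper Organization

Section 2 sets up the model and states the two known results that we use. Section 3 proves Theorem 1.1. Section 4 presents the construction behind Theorem 1.2, Section 5 treats higher moments, and Section 6 closes with open questions. Routine calculations appear in Appendix A.

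## 2 Preliminaries

### 2.1 The Model and Fairness Criteria

There are $n$ agents and a finite set $\mathcal M$ of goods. Agent $i$ has an additive valuation $v_i:2^{\mathcal M}\to\mathbb R_{\ge0}$. We write
$$\alpha_i=\max_{g\in\mathcal M}v_i(g),\qquad \vec\alpha=(\alpha_1,\dots,\alpha_n),\qquad \alpha=\max_i\alpha_i .$$
An *allocation* $A=(A_1,\dots,A_n)$ is a partition of all of $\mathcal M$, and its *value-vector* is $v(A)=(v_1(A_1),\dots,v_n(A_n))$.

**Definition 2.1 (Shares and Shortfall).** The *proportional share* of agent $i$ is $\mathrm{PS}_i=v_i(\mathcal M)/n$, written $\mathrm{PS}$ when valuations are normalized. Her *maximin share* [6] is $\mathrm{MMS}_i=\max_A\min_l v_i(A_l)$. Her *shortfall* in $A$ is $s_i(A)=\max\{0,\mathrm{PS}_i-v_i(A_i)\}$.

### 2.2 Distributions and Objectives

For a distribution $D$ over allocations, let $\mathrm{Supp}(D)$ be its support and let $\mu(D)=\mathbb E_{A\sim D}[v(A)]$. The *marginals* of $D$ are the probabilities $\Pr[g\in A_i]$, and they determine $\mu(D)$. We call $D$ *ex-ante proportional* if $\mu_i(D)\ge\mathrm{PS}_i$ for all $i$. For $p\ge2$, define
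$$\Phi_p(D)=\mathbb E_{A\sim D}\,\|v(A)-\mu(D)\|_p^p=\sum_{i=1}^n\mathbb E_{A\sim D}\,|v_i(A_i)-\mu_i(D)|^p .$$
The SoV objective is $\Phi_2$. Let $\mathcal D_p$ be the set of minimizers of $\Phi_p$ over the ex-ante proportional distributions. It is non-empty by compactness.

### 2.3 Two Known Results

**Lemma 2.2 (Faithful Implementation; [7], see [2, Lemma 10]).** *For additive valuations and any fractional allocation, there is a distribution with those marginals such that, for every agent $i$, her values in any two allocations in the support differ by at most $\alpha_i$.*

Applying this to the uniform fractional allocation and $n$ copies of $v_i$ gives $\mathrm{PS}_i-\alpha_i\le\mathrm{MMS}_i$. Also, $\mathrm{MMS}_i\le\mathrm{PS}_i$.

**Lemma 2.3 (Cubic Expanders; [5]).** *There is a constant $h\in(0,1]$ such that, for every sufficiently large even $N$, some $3$-regular graph on $N$ vertices has at least $3h|S|$ edges leaving every vertex set $S$ with $|S|\le N/2$.*

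In such a graph, every set of $\varphi N$ vertices has at least $h\varphi(1-\varphi)N$ neighbors outside itself.

## 3 Sum-of-Variances Minimization is Fair for Small Goods

In this section we show that any two allocations in the support of a minimizer have nearby value-vectors. We begin by recombining two arbitrary allocations into two that every agent values almost equally.

**Lemma 3.1 (Balanced Recombination).** *For any allocations $A,B$ there are allocations $A',B'$ such that:*

1. *every good has the same two owners in $A',B'$ as in $A,B$, possibly in the opposite order;*
2. *$|v_i(A'_i)-v_i(B'_i)|\le\alpha_i$ for every agent $i$.*

*In particular, $v(A')+v(B')=v(A)+v(B)$.*

*Proof.* Form a graph whose vertices are the pairs $(i,g)$ with $g\in A_i\triangle B_i$. A good with different owners in $A$ and $B$ appears in exactly two vertices, and we join them. Next, for each agent $i$, sort her vertices by non-increasing $v_i(g)$, and join the first to the second, the third to the fourth, and so on.

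The graph is a union of two matchings, so it has a proper coloring in red and blue. Give $g$ to $i$ in $A'$ if $(i,g)$ is red, and in $B'$ if $(i,g)$ is blue. All other goods keep their owner. This gives the first property.

Let $y_1\ge y_2\ge\cdots$ be the sorted values of agent $i$, with a zero appended if their number is odd. Each joined pair of her goods is split between $A'_i$ and $B'_i$. Hence
$$|v_i(A'_i)-v_i(B'_i)|\le\sum_t(y_{2t-1}-y_{2t})\le y_1\le\alpha_i .\qquad\blacksquare$$

**Lemma 3.2 (Exchange Inequality).** *Suppose that $D$ minimizes $\Phi_p$ among the distributions with the same marginals, as every $D\in\mathcal D_p$ does. Let $\mu=\mu(D)$, let $A,B\in\mathrm{Supp}(D)$, and let $A',B'$ be as in Lemma 3.1. Then*
$$\|v(A)-\mu\|_p^p+\|v(B)-\mu\|_p^p\le\|v(A')-\mu\|_p^p+\|v(B')-\mu\|_p^p .$$

*Proof.* Move the same small probability from $A$ to $A'$ and from $B$ to $B'$. This preserves the marginals, and hence $\mu$. If the inequality failed, the move would decrease $\Phi_p$. $\blacksquare$

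**Theorem 3.3 (Diameter of the Support).** *Let $D\in\mathcal D_2$. For all $A,B\in\mathrm{Supp}(D)$,*
$$\|v(A)-v(B)\|_2\le\|\vec\alpha\|_2\qquad\text{and}\qquad\|v(A)-\mu(D)\|_2\le\|\vec\alpha\|_2 .$$

*Proof.* For any vectors $y,z,\mu$ we have
$$\|y-\mu\|_2^2+\|z-\mu\|_2^2=\tfrac12\|y+z-2\mu\|_2^2+\tfrac12\|y-z\|_2^2 .$$
Since $v(A')+v(B')=v(A)+v(B)$, Lemma 3.2 gives
$$\|v(A)-v(B)\|_2\le\|v(A')-v(B')\|_2\le\|\vec\alpha\|_2 .$$
The second claim follows by averaging over $B\sim D$ and using convexity of the norm. $\blacksquare$

Ex-ante proportionality gives $s_i(A)\le|v_i(A_i)-\mu_i(D)|$. We obtain the following corollary, which contains Theorem 1.1.

**Corollary 3.4 (Ex-Post Guarantees).** *Let $D\in\mathcal D_2$ and $A\in\mathrm{Supp}(D)$. Then $\sum_i s_i(A)^2\le\sum_i\alpha_i^2\le n\alpha^2$. Consequently:*

1. *for every $t>0$, at most $n/t^2$ agents have shortfall greater than $t\alpha$;*
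2. *no shortfall exceeds $\sqrt n\,\alpha$;*
3. *for normalized valuations with $\alpha\le\varepsilon\cdot\mathrm{PS}/\sqrt n$, every agent receives at least $(1-\varepsilon)\mathrm{PS}$.*

The diameter bound is attained. Take an even $n$ and $n/2$ goods that all agents value at $1$. Each agent's value is an integer with mean $1/2$, so its variance is at least $1/4$. It is therefore optimal to toss a fair coin that decides which of two halves of the agents receives one good each. The two value-vectors are at distance $\sqrt n$.

In this example the distance is spread over all the agents. The next section shows that a loss of the same order can fall on a single agent.

## 4 Main Result: The Factor $\sqrt n$ is Necessary

We prove the negative result for every fixed $p\ge2$, as the argument is the same. Theorem 1.2 is the case $p=2$.

**Theorem 4.1 (Failure at the Threshold).** *For every $p\ge2$ there are constants $\kappa_p$ and $n_p$ such that the following holds for all $n\ge n_p$ and $\rho\in(0,1]$. There are normalized additive valuations for $n$ agents, with $\alpha\le\kappa_p\cdot\mathrm{PS}/n^{1/p}$, for which every $D\in\mathcal D_p$ has in its support an allocation giving some agent less than a $\rho$ fraction of her MMS.*

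### 4.1 The Instance

Let $h$ be as in Lemma 2.3, and fix $b>0$ with $3p(50b)^p\le h/100$. Set
$$k=\lfloor b\,n^{1/p}\rfloor,\qquad R=\Big\lfloor\frac{n}{10k}\Big\rfloor,\qquad P=48k+24 .$$
Let $N$ be an even integer within distance $1$ of $n/2-3R-(k+1)(R+1)$, and set
$$F=n-N-4R-1,\qquad m_c=k(N+3R)+(k+1)F,$$
$$K=\Big\lfloor\frac{n(N-1/2)-N}{R}\Big\rfloor,\qquad \tau=\frac{\rho}{n\,m_c}.$$

Two more parameters, $\zeta\in(0,1]$ and $\eta\in(0,1/n]$, are chosen in Section 4.4. Until then, asymptotic notation refers to $n\to\infty$ with $p$ fixed, uniformly in $\rho,\zeta,\eta$. We assume throughout that $n$ is sufficiently large.

**Example 4.2.** The $n$ agents are one *victim*, $N$ *helpers*, $F$ *bystanders* and, for each $r\in\mathbb Z_R$, a *keeper* $r$, a *hub* $H_r$ and two *links* $L_r,L'_r$. The hub $H_0$ is called the *claimant* and is indexed by $*$. Hubs and links are *ring agents*. Helpers and ring agents are *traders*.

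We place a directed graph on the traders. The helpers are the vertices of the graph of Lemma 2.3, with each edge replaced by two opposite arcs. The ring agents are joined by the arcs
$$H_r\to L_r,\qquad H_r\to L'_r,\qquad L_r\to H_{r+1},\qquad L'_r\to H_{r+1}\qquad(r\in\mathbb Z_R).$$

The goods are $m_c$ identical *coins*, the arcs of this graph, one *token* for each helper, and disjoint sets $X_r$, $r\in\mathbb Z_R$, of $K$ *pool goods* each. Every agent will have total value $nP$, so $\mathrm{PS}=P$. Values not specified below are zero.

- A bystander values each coin at $nP/m_c$.
- The victim values each coin at $\tau$, and each token and each pool good at $w$, where $(N+RK)w+m_c\tau=nP$.
- Keeper $r$ values each coin at $\tau$, each good of $X_r$ at $V$, and each good of $X_{r+1}$ at $V-\tau/K$, where $2KV-\tau+m_c\tau=nP$.
- Trader $i$ values each coin at $c_i$. She values her incident arcs, and her own token if she is a helper, at $\sigma_i$ times the *nominal values* in the following table.

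| Trader | Each out-arc | Each in-arc | Own token | $\varepsilon_i$ |
|---|---|---|---|---|
| helper | $8$ | $2$ | $18+\frac14$ | $\zeta\eta$ |
| claimant | $12$ | $36+\frac12$ | none | $\eta$ |
| other hub | $12$ | $36$ | none | $-\frac1{2n}$ |
| link | $24$ | $24-\frac1n$ | none | $-\frac1{2n}$ |

Let $G_i\le97$ be the total nominal value of these goods for trader $i$. The numbers $c_i,\sigma_i$ are defined by
$$k\,c_i+24\sigma_i=P-\varepsilon_i,\qquad m_c\,c_i+G_i\sigma_i=nP. \tag{1}$$
This completes the description of the instance.

**Lemma 4.3 (Parameter Estimates).** *In Example 4.2:*

1. *$R=o(n)$, $N=(2/5+o(1))n$, $F>0$, and $m_c=(k+\theta)n$ with $|\theta-1/2|\le1/n$;*
2. *$\sigma_i=1+O(1/n)$, and every trader and bystander values a coin at $48+O(1/n)$;*
3. *$V=6+o(1)$, $KV\ge P$, $P=(N-1/2+o(1))w$, and $m_c\tau\le1/n\le w/8$;*
4. *the number $\omega=(Nw)^p/N$ satisfies $p\,\omega\le h/100$.*

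*Moreover, $\alpha\le49$.*

*Proof deferred to Appendix A.*

We classify a trader's bundle by the goods in it that she values positively.

- She *rests* if these are exactly her out-arcs and $k$ coins. By (1), her value is then $P-\varepsilon_i$.
- She *switches* if these are exactly her in-arcs together with $k$ coins and her token (for a helper), $k-1$ coins (for a hub), or $k$ coins (for a link).
- Otherwise she is *irregular*.

If the head of an arc switches, then its tail cannot rest. Let $d_i$ be the value of trader $i$ when she switches minus her value when she rests.

**Lemma 4.4 (Values of Traders).**

1. *All helpers have the same $d_i=\delta\in[1/5,3/10]$. Also, $d_*=1+O(1/n)$, and $d_i=O(1/n)$ for the other ring agents.*
2. *The value of an irregular trader differs from her resting value by at least $1$ if she is a helper, and by at least $10$ if she is a ring agent.*
3. *For a helper, bundles of equal value contain equally many coins, and distinct bundle values differ by at least $1/5$.*

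*Proof deferred to Appendix A.*

The *base allocation* $B$ lets every trader rest. It gives $k+1$ coins to each bystander, $X_r$ to keeper $r$, and all tokens to the victim. Only the claimant and the helpers are below $P$ in $B$. Define
$$\lambda_1=\frac1{d_*}\sum_{i\text{ ring agent}}|d_i|^p=1+o(1),\qquad \lambda_2=\frac{\delta^p+\omega}{\delta}<\frac13 .$$
The next lemma shows that their deficits can be covered at cost $\lambda_1$ and $\lambda_2$ per unit, respectively.

**Lemma 4.5 (A Candidate Distribution).** *For sufficiently small $\eta$, there is an ex-ante proportional distribution $D^*$ with $\Phi_p(D^*)\le(\lambda_1+\lambda_2N\zeta)\eta$.*

*Proof.* Obtain $A^{(1)}$ from $B$ by letting all ring agents switch, which frees $R$ coins. Keeper $r$ receives one of these coins and $X_{r+1}$, in place of $X_r$. Her value remains $K(V-\tau/K)+\tau=KV$.

Obtain $A^{(2)}$ from $B$ by letting all helpers switch. This leaves the victim with nothing.

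Let $D^*$ choose $A^{(1)}$ with probability $q_1=\eta/d_*$, choose $A^{(2)}$ with probability $q_2=\zeta\eta/\delta$, and choose $B$ otherwise. The claimant and the helpers get exactly $P$ in expectation. Keepers and bystanders have constant values of at least $P$. Each remaining agent exceeds $P$ in $B$ by an amount independent of $\eta$. Thus $D^*$ is ex-ante proportional for small $\eta$.

Each agent's value changes in at most one of $A^{(1)},A^{(2)}$. A change by $d$ with probability $q$ contributes
$$\big(q(1-q)^p+(1-q)q^p\big)|d|^p\le q|d|^p .$$
Hence $\Phi_p(D^*)\le q_1\lambda_1d_*+q_2\big(N\delta^p+(Nw)^p\big)=(\lambda_1+\lambda_2N\zeta)\eta$. $\blacksquare$

### 4.2 Structure of Nearly Proportional Allocations

Call an allocation *nearly proportional* if every agent has value at least $P-\frac1{4n}$. We say that *the pool is in place* if each keeper $r$ holds all of $X_r$.

**Lemma 4.6 (Rigidity).** *In a nearly proportional allocation, every agent holds as many coins as in $B$, and all ring agents rest. If the pool is also in place, the allocation equals $B$ up to renaming coins.*

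*Proof.* We bound from below the number of coins that each agent needs, using Lemma 4.3.

A bystander needs $k+1$ coins, since $k$ coins are worth less than $P-23$ to her. A helper or a link needs $k$ coins, since with fewer her value is at most
$$P-\varepsilon_i-c_i+24.25\,\sigma_i<P-23 .$$
A hub needs $k-1$ coins, since with fewer her value is at most $P-\varepsilon_i-2c_i+73\sigma_i<P-22$.

A hub with exactly $k-1$ coins must hold both of her in-arcs, since otherwise her value is at most $P-\varepsilon_i-c_i+36.5\,\sigma_i<P-11$. A link without her out-arc needs $k+1$ coins, since with $k$ coins her value is at most
$$P+\frac1{2n}-\frac{\sigma_i}{n}<P-\frac1{4n}.$$

Suppose that $z$ hubs hold $k-1$ coins. Each link has only one out-arc, so $2z$ distinct links hold at least $k+1$ coins. The traders and bystanders then hold at least $m_c+z$ coins. Hence $z=0$, and all coin counts agree with $B$. Every link must now hold her out-arc. So no hub holds an in-arc, and each hub needs both of her out-arcs. Thus all ring agents rest.

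Now assume that the pool is in place. The victim has no coins and no pool goods. She needs every token, because $(N-1)w=P-(1/2+o(1))w$ and $w\ge8/n$. Each helper therefore has $k$ coins and no token. The nominal value of her arcs is an even integer, and it must be at least $24$. The $3N$ arcs between helpers provide total nominal value at most $24N$, with equality only if each arc is held by its tail. So all helpers rest. $\blacksquare$

### 4.3 The Cost of Covering the Deficits

The valuations of the agents other than the helpers and the claimant do not depend on $\zeta$ or $\eta$. We can therefore fix $\gamma\in(0,1/5]$, independent of $\zeta$ and $\eta$, such that distinct bundle values of each of these agents differ by at least $\gamma$.

We first show that helping the claimant costs at least $\lambda_1$ per unit, and strictly more when the pool is not in place.

**Lemma 4.7 (Ring Inequality).** *Let $A^\circ$ be nearly proportional, let $A$ be any allocation, and let $x=v(A)-v(A^\circ)$. Then*
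$$\sum_{i\text{ ring agent}}|x_i|^p\ge\lambda_1x_* . \tag{2}$$
*If the pool is not in place in $A^\circ$, then also*
$$\|x\|_p^p\ge\big(\lambda_1+\gamma^p/2\big)\,x_* . \tag{3}$$

*Proof.* All ring agents rest in $A^\circ$, and $0<\lambda_1<\lambda_1+\gamma^p/2\le2$. If the claimant rests in $A$, then $x_*=0$. If she is irregular, then $|x_*|^p\ge10|x_*|$. Both inequalities hold in these two cases.

Suppose that she switches and some other ring agent does not. The ring is strongly connected, so some arc leads from a ring agent who does not switch to one who does. Its tail is irregular and contributes at least $10^p\ge2d_*$. Again both inequalities hold.

It remains to consider the case in which all ring agents switch. Then (2) holds with equality. If some agent outside the ring has $x_i\ne0$, then $|x_i|\ge\gamma$ by the choice of $\gamma$ and Lemma 4.4(3). This gives (3), as $d_*\le2$. We complete the proof by showing that if $x_i=0$ for every agent outside the ring, then the pool is in place in $A^\circ$.

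The ring agents hold $R$ fewer coins in $A$ than in $A^\circ$. Bystanders and helpers have unchanged values, and hence unchanged numbers of coins. The same is true of the victim, since $\tau>0$ and $m_c\tau<w$. So the keepers, who hold no coins in $A^\circ$, hold exactly $R$ coins in $A$.

Let keeper $r$ hold $z_r$ coins in $A$. In passing from $A^\circ$ to $A$, let $e_r$ be the change in her number of goods from $X_r\cup X_{r+1}$, and let $f_r$ be the change in her number of goods from $X_{r+1}$. Her value is unchanged, so
$$Ve_r-\tau f_r/K+\tau z_r=0 .$$
The last two terms have total absolute value at most $2m_c\tau<V$. Thus $e_r=0$ and $z_r=f_r/K\le1$. As $\sum_rz_r=R$, we get $f_r=K$ for every $r$.

Hence keeper $r$ holds none of $X_{r+1}$ in $A^\circ$ and all of it in $A$. Since $e_r=0$, she holds at least $K$ goods of $X_r\cup X_{r+1}$ in $A^\circ$. These must be all of $X_r$. $\blacksquare$

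Next we show that, starting from $B$, helping the helpers costs strictly more than $\lambda_2$ per unit unless the victim loses essentially everything.

**Lemma 4.8 (Expander Inequality).** *Let $A$ be an allocation in which the victim holds at least one token or pool good, and let $x=v(A)-v(B)$. Then*
$$\sum_{i\text{ not a ring agent}}|x_i|^p\ \ge\ \Big(\lambda_2+\frac1{8N}\Big)\sum_{i\text{ helper}}x_i .$$

*Proof.* Let $\lambda=\lambda_2+\frac1{8N}\le\frac12$, and let $T$ be the left-hand side minus the right-hand side. Suppose that in $A$ exactly $\varphi N$ helpers switch, $I$ helpers are irregular, and the victim holds $t$ pool goods. We bound the contributions to $T$ by type of agent.

*Helpers.* A resting helper contributes $0$. An irregular helper has $|x_i|\ge1$ and contributes $|x_i|^p-\lambda x_i\ge1/2$. A switching helper contributes
$$\delta^p-\lambda\delta\ge-\omega-\frac1{8N}.$$
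If $\varphi=0$, no contribution to $T$ is negative and we are done. So assume $\varphi>0$. Together, the helpers contribute at least $I/2-\varphi N\omega-1/8$.

*Keepers.* A keeper with $K-t'$ pool goods, where $t'\ge1$, loses at least $t'V-m_c\tau\ge5t'$. The keepers hold at most $RK-t$ pool goods in total, so they contribute at least $5t$.

*The victim.* She holds at most $(1-\varphi)N$ tokens, and her coins are worth at most $w/8$. Her loss is therefore at least $\varphi Nw-(t+1/8)w$. The function $y\mapsto\max\{y,0\}^p$ is non-decreasing and has slope at most $p(Nw)^{p-1}$ on $(-\infty,Nw]$. So she contributes at least
$$(\varphi Nw)^p-p(Nw)^{p-1}\big(t+\tfrac18\big)w=\varphi^pN\omega-p\,\omega\big(t+\tfrac18\big)\ge\varphi^pN\omega-t-\tfrac18 .$$

Summing these bounds gives
$$T\ge\frac I2-N\omega(\varphi-\varphi^p)+4t-\frac14 .$$
A neighbor of a switching helper cannot rest, so expansion gives $I\ge h\varphi(1-\varphi)N$. Since $\varphi-\varphi^p\le p\,\varphi(1-\varphi)$ and $p\,\omega\le h/100$, we conclude that
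$$T\ge\frac I4+4t-\frac14 .$$
If $\varphi<1$, expansion gives $I\ge1$. If $\varphi=1$, the victim holds no token, so $t\ge1$ by assumption. In both cases $T\ge0$. $\blacksquare$

### 4.4 Proof of the Main Result

*Proof of Theorem 4.1.* Consider Example 4.2. We have $\alpha\le49$ and $P\ge24b\,n^{1/p}$, so $\alpha\le\kappa_pP/n^{1/p}$ with $\kappa_p=3/b$.

Fix $n$ and $\rho$, and set $\zeta=\gamma^p/(2N)$. We show that every sufficiently small $\eta$ works. From now on, $O(\cdot)$ refers to $\eta\to0$, with constants that may depend on $p,n,\rho$ but not on the minimizer.

Let $D\in\mathcal D_p$. By Lemma 4.5, $\Phi_p(D)\le(\lambda_1+\lambda_2N\zeta)\eta=O(\eta)$. By averaging, some $A^\circ\in\mathrm{Supp}(D)$ satisfies
$$\|v(A^\circ)-\mu(D)\|_p^p\le\Phi_p(D).$$
Since $D$ is ex-ante proportional, $A^\circ$ is nearly proportional when $\eta$ is small. For $A\sim D$, let $x=v(A)-v(A^\circ)$.

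**Step 1: measuring deviations from $A^\circ$.** Minkowski's inequality gives $\mathbb E\|x\|_p^p\le2^p\Phi_p(D)=O(\eta)$. Each $x_i$ is either $0$ or at least $\gamma$ in absolute value. For the helpers this is Lemma 4.4(3). For the claimant, who rests in $A^\circ$, it follows from Lemma 4.4(1) and (2). For all other agents it holds by the choice of $\gamma$. Therefore
$$|\mathbb Ex_i|\le\gamma^{1-p}\,\mathbb E|x_i|^p=O(\eta),$$
and so $|x_i-\mathbb Ex_i|\ge(1-O(\eta))|x_i|$ in every realization. As $\Phi_p(D)=\mathbb E\|x-\mathbb Ex\|_p^p$, we obtain
$$\mathbb E\|x\|_p^p\le(\lambda_1+\lambda_2N\zeta)\eta+O(\eta^2). \tag{4}$$

**Step 2: the pool is in place in $A^\circ$.** The claimant has value $P-\eta$ in $A^\circ$, so $\mathbb Ex_*\ge\eta$. If the pool were not in place, (3) would give
$$\mathbb E\|x\|_p^p\ge(\lambda_1+\gamma^p/2)\eta .$$
Since $\lambda_2N\zeta\le\gamma^p/6$, this contradicts (4) for small $\eta$. By Lemma 4.6, it follows that $v(A^\circ)=v(B)$. In particular, $\mathbb Ex_i\ge\zeta\eta$ for every helper $i$.

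**Step 3: the victim loses her bundle.** Suppose that the victim holds a token or a pool good in every allocation in $\mathrm{Supp}(D)$. Adding (2) to the inequality of Lemma 4.8 and taking expectations gives
$$\mathbb E\|x\|_p^p\ge\lambda_1\eta+\Big(\lambda_2+\frac1{8N}\Big)N\zeta\eta=(\lambda_1+\lambda_2N\zeta)\eta+\frac{\zeta\eta}{8}.$$
This also contradicts (4) for small $\eta$.

Hence some allocation in $\mathrm{Supp}(D)$ gives the victim no token and no pool good. Her value there is at most $m_c\tau=\rho/n$, while her MMS is at least $P-\alpha\ge1$. $\blacksquare$

The calculation also explains the threshold. For $p=2$, stripping the victim costs about $P^2$ per unit of probability, and this cost is shared by $\Theta(n)$ helpers. Letting only a small fraction of them switch would spare her most of the loss. By expansion, however, it would cost order $\alpha^2$ for each helper served. The objective therefore prefers the total loss as long as $P^2$ is a small multiple of $n\alpha^2$.

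## 5 Beyond Variances: Higher Moments

A higher moment penalizes one large loss more heavily relative to many small ones. We now show that the lower bound of Theorem 4.1 has the right order for every $p$, and that the constant in the upper bound does not depend on $p$.

**Theorem 5.1 (Support of Higher-Moment Minimizers).** *For additive valuations, $p\ge2$, $D\in\mathcal D_p$ and $A\in\mathrm{Supp}(D)$,*
$$\|v(A)-\mu(D)\|_p\le5\|\vec\alpha\|_p\le5n^{1/p}\alpha .$$

*Proof.* Write $\mu=\mu(D)$, $a=\|\vec\alpha\|_p$ and $z=\|v(A)-\mu\|_p$. Lemma 2.2, applied to the marginals of $D$, gives a distribution with mean $\mu$ and objective value at most $a^p$. Hence $\Phi_p(D)\le a^p$, and some $B\in\mathrm{Supp}(D)$ has $\|v(B)-\mu\|_p\le a$.

Let $A',B'$ be as in Lemma 3.1. The vectors $v(A')-\mu$ and $v(B')-\mu$ equal
$$\tfrac12\big(v(A)-\mu\big)+\tfrac12\big(v(B)-\mu\big)\pm\tfrac12\big(v(A')-v(B')\big),$$
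so each has norm at most $z/2+a$. Lemma 3.2 now gives $z^p\le2(z/2+a)^p$. As $p\ge2$, we get $z\le\sqrt2\,(z/2+a)$, and thus $z\le2a/(\sqrt2-1)\le5a$. $\blacksquare$

*Proof of Theorem 1.3.* By Theorem 5.1 and ex-ante proportionality, every shortfall is at most $5n^{1/p}\alpha$. If $p\ge\log_2n$, then $n^{1/p}\le2$. For tightness, apply Theorem 4.1 with $\rho=1/2$. Every minimizer then has a realization with a shortfall of at least $\mathrm{PS}/2\ge n^{1/p}\alpha/(2\kappa_p)$. $\blacksquare$

The proofs of Theorems 3.3 and 5.1 compare $D$ only with distributions that have the same marginals. Both bounds therefore remain valid for minimizers under any other constraint on the marginals, such as ex-ante envy-freeness or ex-ante Pareto optimality.

## 6 Conclusion

We asked how much ex-post fairness sum-of-variances minimization provides for non-identical additive valuations. In every realization, the root-mean-square shortfall is at most the largest value of a single good. The worst-case shortfall of an individual agent is $\Theta(\sqrt n)$ times that value. For normalized valuations, the rule is almost proportional ex-post when goods are much smaller than $\mathrm{PS}/\sqrt n$. For large $n$, it guarantees no positive fraction of the MMS once goods may be a sufficiently large constant times that size.

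The unfair allocation in our construction is rare, and we do not know how large a shortfall can occur with constant probability under normalized valuations. We also leave open the exact constant at the threshold.

## Appendix A. Missing Proofs for the Construction

*Proof of Lemma 4.3.*

(1) Since $k\to\infty$ and $k=O(\sqrt n)$, we have $R\to\infty$, $R=o(n)$ and $kR=(1/10+o(1))n$. Thus $N=(2/5+o(1))n$ and $F=(3/5+o(1))n$. Moreover,
$$m_c-kn=F-k(R+1)=n-N-3R-(k+1)(R+1),$$
which is within $1$ of $n/2$ by the choice of $N$.

(2) A bystander values a coin at
$$\frac{P}{k+\theta}=48\cdot\frac{k+1/2}{k+\theta}=48+O(1/n).$$
The system (1) has the unique solution
$$\sigma_i=\frac{\theta P/(k+\theta)-\varepsilon_i}{24-kG_i/m_c},\qquad c_i=\frac{P}{k+\theta}-\frac{G_i\sigma_i}{m_c}.$$
Since $|\varepsilon_i|\le1/n$ and $G_i\le97$, we get $\sigma_i=1+O(1/n)$ and $c_i=48+O(1/n)$.

(3) By definition, $m_c\tau=\rho/n\le1/n$, and $(N+RK)/n$ lies in $(N-1/2-R/n,\ N-1/2]$. Hence $w=(1+o(1))P/N$, which is $o(1)$ and at least $8/n$. It follows that
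$$\frac Pw=\frac{N+RK}{n}+\frac{m_c\tau}{nw}=N-\frac12+o(1).$$
Next, $KV=(1/2+o(1))nP\ge P$ and $RK=(1+o(1))nN$. Therefore
$$V=(1+o(1))\frac{RP}{2N}=6+o(1).$$

(4) We have $Nw=(1+o(1))P\le50b\,n^{1/p}$ and $N\ge n/3$. Thus $\omega\le3(50b)^p$, and the claim follows from the choice of $b$.

These estimates and the table in Example 4.2 show that no agent values any good above $49$. $\blacksquare$

*Proof of Lemma 4.4.*

(1) All helpers solve the same system (1), and for them $d_i=\sigma_i/4$. For the claimant, $d_*=49\sigma_*-c_*$. For another hub, $d_i=48\sigma_i-c_i$, and for a link, $d_i=-\sigma_i/n$. The claims follow from Lemma 4.3(2).

(2) Let the trader hold $a$ out-arcs, $a'$ in-arcs and $k+t$ coins. If $|t|\ge3$, her value differs from her resting value by at least $3c_i-73\sigma_i>10$. If $|t|\le2$, the difference equals the following expression, up to an error of $O(1/n)$.

| Trader | Difference from resting value | Range of $a,a'$ | Bracket is zero only at $(a,a',t)=$ |
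|---|---|---|---|
| helper without her token | $2\,[4a+a'+24t-12]$ | $0,\dots,3$ | $(3,0,0)$ |
| helper with her token | $2\,[4a+a'+24t-3]+\frac14$ | $0,\dots,3$ | $(0,3,0)$ |
| claimant | $12\,[a+3a'+4t-2]+\frac{a'}2$ | $0,1,2$ | $(2,0,0),\ (0,2,-1)$ |
| other hub | $12\,[a+3a'+4t-2]$ | $0,1,2$ | $(2,0,0),\ (0,2,-1)$ |
| link | $24\,[a+a'+2t-1]$ | $0,1$ | $(1,0,0),\ (0,1,0)$ |

The listed triples are exactly the resting and switching bundles. For an irregular trader, the bracket is a non-zero integer. The expression then has absolute value at least $7/4$ for a helper and at least $11$ for a ring agent.

(3) The nominal value of the non-coin part of a helper's bundle is a multiple of $1/4$ in $[0,48.25]$. Two bundles with equally many coins thus differ in value by a multiple of $\sigma_i/4$, and $\sigma_i/4\ge1/5$.

Every non-coin good that she values has nominal value at least $2$. So the nominal values of two non-coin parts differ either by exactly $48.25$ or by at most $46.25$. A coin is worth $48+O(1/n)$. Hence two bundles with different numbers of coins differ in value by at least $1/4-O(1/n)\ge1/5$. $\blacksquare$
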